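# A Short Convergence Proof for Polyhedral Gauß–Seidel on Strictly Convex Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gräser and Sander proved that the inexact polyhedral Gauß–Seidel method converges for strictly convex, coercive, lower semi-continuous functionals that are continuous on a domain with polyhedral closure, provided that the search directions allow descent from every non-optimal point. We give a short, self-contained proof of their theorem, including its piecewise smooth case and coarse grid corrections. The existing proofs rest on the continuity of the minimizer, or of the minimal energy, along a moving line. We need neither. Instead, a single step of the sweep is compared with one fixed trial step. Two examples show that neither the continuity of the functional nor the polyhedrality can be omitted.

## 1 The Polyhedral Gauß–Seidel Method

We seek the minimizer of a functional

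$$J:\mathbb R^n\to\mathbb R\cup\{\infty\}.$$

Write $\operatorname{dom}J$ for the set where $J$ is finite and $\mathcal P$ for its closure. The hypotheses and their labels are those of Gräser and Sander [1]:

(A1) $J$ is strictly convex and finite somewhere.

(A2) $J(x)\to\infty$ as $\|x\|\to\infty$.

(A3) $J$ is lower semi-continuous.

(A4) The restriction of $J$ to $\operatorname{dom}J$ is continuous, and $\mathcal P$ is a polyhedron.

The sublevel sets of $J$ are compact by (A2) and (A3). Together with (A1), this gives a unique minimizer $x^*$, and also a unique minimizer on each line that meets $\operatorname{dom}J$.

Fix search directions $\mathcal E=\{v_1,\dots,v_m\}\subset\mathbb R^n$ and a number $\epsilon\in(0,1]$. The algorithm PGS($\epsilon$) passes from $x^\nu\in\operatorname{dom}J$ to $x^{\nu+1}$ as follows.

1. Start the sweep at $x_0^\nu=x^\nu$.
2. For $i=1,\dots,m$, let $p_i^\nu$ minimize $J$ on $x_{i-1}^\nu+\operatorname{span}v_i$, pick any $\rho_i^\nu\in[\epsilon,1]$, and put
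$$x_i^\nu=(1-\rho_i^\nu)\,x_{i-1}^\nu+\rho_i^\nu\,p_i^\nu .$$
3. Pick any $x^{\nu+1}$ with $J(x^{\nu+1})\le J(x_m^\nu)$.

The exact method is the case $\epsilon=1$, $x^{\nu+1}=x_m^\nu$. The freedom in Step 3 accommodates coarse grid corrections.

Let $\mathcal E^\pm=\mathcal E\cup-\mathcal E$. The directions have to meet one of two conditions. The second is meant for piecewise smooth functionals and involves tangent cones, whose definition is recalled in Section 2.

(A5) Every $x\in\operatorname{dom}J\setminus\{x^*\}$ *admits descent*, meaning that $J(x+tv)<J(x)$ for some $v\in\mathcal E^\pm$ and $t>0$.

(A6) $\mathcal P$ is a union of polyhedra $\mathcal C_1,\dots,\mathcal C_N$, and there is a set $\mathcal S\subset\operatorname{dom}J$ such that every point of $\operatorname{dom}J\setminus(\mathcal S\cup\{x^*\})$ admits descent. Moreover, whenever $x\in\mathcal S\cap\mathcal C_j$:

- the tangent cone $T_{\mathcal C_j}(x)$ consists of the nonnegative linear combinations of some set $\mathcal E_{x,j}\subset\mathcal E^\pm$;
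- there are an open ball $B$ around $x$ and a function $\bar J\in C^1(B)$ that equals $J$ on $B\cap\mathcal C_j\cap\operatorname{dom}J$.

**Theorem 1** (Gräser and Sander). *Suppose that (A1)–(A4) hold, together with (A5) or (A6), and let $\epsilon\in(0,1]$. Then every PGS($\epsilon$) sequence with $x^0\in\operatorname{dom}J$ converges to $x^*$.*

This statement comprises Theorem 1, Theorem 4, and Remark 1 of [1], which extend a result of Kornhuber and Krause [3] for the Gibbs simplex. Most of the work in [1] goes into showing that the minimizer of $J$ on $x+\operatorname{span}v_i$ depends continuously on $x$. That takes a local analysis of tangent cones and a compactness argument of its own. Continuity is then applied at each step of the sweep.

The simplest proof we know of is the later one by the same authors [2, Theorems 4.1 and 5.4], in a framework that also admits nonconvex functionals. It needs the continuity of the minimal energy on $x+\operatorname{span}v_i$. This is stated for the case that $\operatorname{dom}J$ itself is a polyhedron and is derived from an appendix [2, Lemma 5.2]. Inexact steps are handled through auxiliary comparison operators, and the existence of descent directions is quoted from [1].

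Our proof needs no continuity result for the line problems and no auxiliary operators. At a supposed accumulation point $x\ne x^*$ we look at the *first* search line that contains a second point $x+w$ with $J(x+w)\le J(x)$. In the limit the sweep cannot move before it reaches this line, so only one step has to be estimated. For that step the trial correction $w/2$ suffices. It is feasible near $x$ because $\mathcal P$ is a polyhedron, and it lowers the energy because $J$ is strictly convex.

This shortcut is our contribution, while the ingredients have precedents. Taking limits of whole sweeps and identifying them through uniqueness on lines is familiar from Tseng [5] and from [2]. Testing against a fixed correction in the limit also occurs in [5], and inequality (1) below is the descent condition of [2, Lemma 5.3]. Lemma 1 is an explicit form of the known fact that feasible directions of a polyhedron remain feasible nearby (see [4] and [1, Lemma 2]), which [1] uses inside its continuity proof. Lemma 2 is equivalent to [1, Lemma 3], with a shorter proof, and Lemma 3 follows the argument of [1, Lemma 5]. All of them are proved here, and no result from the references is used.

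Section 2 contains the half step lemma, and Section 3 proves Theorem 1. Section 4, which is not needed for the proof, shows that the theorem fails without either part of (A4).

## 2 Polyhedral Sets and Half Steps

A *polyhedron* $\mathcal C$ is the solution set of finitely many inequalities $\ell(y)\ge0$ with affine functions $\ell$, which we call its constraints. A direction $d$ is *feasible* at $x\in\mathcal C$ if $x+td\in\mathcal C$ for all small $t>0$. The *tangent cone* $T_{\mathcal C}(x)$ is the closure of the set of these directions.

**Lemma 1.** *Let $x$ and $x+w$ lie in a polyhedron $\mathcal C$. Then $y+w/2\in\mathcal C$ for all $y\in\mathcal C$ close enough to $x$.*

*Proof.* Each of the finitely many constraints satisfies

$$\ell(y+w/2)=\ell(y)-\tfrac12\ell(x)+\tfrac12\ell(x+w)\ \ge\ \ell(y)-\tfrac12\ell(x).$$

If $\ell(x)=0$, the right side is nonnegative for all $y\in\mathcal C$. If $\ell(x)>0$, it is positive for $y$ near $x$. □

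## 3 Convergence of the Method

### 3.1 Continuity on the Closure of the Domain

Lemma 1 will produce points of $\mathcal P$. Since $\operatorname{dom}J$ need not be closed, we have to check that their energy is finite.

**Lemma 2.** *Assume (A3) and (A4). If points $y^k\in\mathcal P$ converge to $x\in\operatorname{dom}J$, then $y^k\in\operatorname{dom}J$ for large $k$, and hence $J(y^k)\to J(x)$.*

*Proof.* By (A4), there is an open ball $B$ around $x$ with $J\le J(x)+1$ on $B\cap\operatorname{dom}J$. By (A3), this bound extends to the closure of that set, which contains $B\cap\mathcal P$. □

### 3.2 Non-Optimal Points Admit Descent

**Lemma 3.** *Under (A1)–(A4), condition (A6) implies (A5).*

*Proof.* Only points $x\in\mathcal S\setminus\{x^*\}$ have to be considered. Put $u=x^*-x$. Some $\mathcal C_j$ contains $x+u/k$ for infinitely many $k\in\mathbb N$. As $\mathcal C_j$ is closed and convex, we have $x\in\mathcal C_j$ and $u\in T_{\mathcal C_j}(x)$.

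Let $d\in T_{\mathcal C_j}(x)$. A constraint of $\mathcal C_j$ with $\ell(x)=0$ satisfies $\ell(x+td)\ge0$ for all $t\ge0$, since this holds for feasible directions and passes to their limits. The other constraints stay positive for small $t$. Thus, for small $t>0$, the point $x+td$ lies in $\mathcal C_j$, and by Lemma 2 also in $\operatorname{dom}J$. Consequently

$$\lim_{t\searrow0}\frac{J(x+td)-J(x)}{t}=\langle\nabla\bar J(x),d\rangle\qquad\text{for all }d\in T_{\mathcal C_j}(x).$$

For $d=u$, convexity bounds the left side by $J(x^*)-J(x)<0$. The right side is linear in $d$, and $u$ is a nonnegative combination of vectors in $\mathcal E_{x,j}$. Hence the limit is negative for one of these vectors, and $x$ admits descent. □

### 3.3 Proof of Theorem 1

By Lemma 3 we may assume (A5). Convexity, $\rho_i^\nu\ge\epsilon$, and the minimality of $p_i^\nu$ give

$$J(x_i^\nu)\le(1-\epsilon)J(x_{i-1}^\nu)+\epsilon J(x_{i-1}^\nu+v)\qquad\text{for all }v\in\operatorname{span}v_i. \tag{1}$$

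By the case $v=0$ and Step 3, the energies of all iterates, taken in the order of computation, decrease to a limit $L\ge J(x^*)$. In particular, all iterates lie in the compact set $\{J\le J(x^0)\}$, on which $J$ is continuous.

Suppose that $x^\nu\not\to x^*$. Pass to a subsequence of sweeps along which

$$(x_0^\nu,\dots,x_m^\nu)\to(z_0,\dots,z_m),\qquad x:=z_0\ne x^*.$$

Every $z_j$ has energy $L$, and $z_j\in z_{j-1}+\operatorname{span}v_j$ for $j\ge1$.

By (A5) there is an index $i$ such that

$$J(x+w)\le L\qquad\text{for some }w\in\operatorname{span}v_i,\quad w\ne0 .$$

Take the smallest such index. For $1\le j<i$, the only point of $x+\operatorname{span}v_j$ with energy $L$ is then $x$ itself, so $x=z_0=\dots=z_{i-1}$. Hence $y^\nu:=x_{i-1}^\nu$ tends to $x$.

Strict convexity gives $J(x+w/2)<L$, and Lemma 1 gives $y^\nu+w/2\in\mathcal P$ for large $\nu$. By (1) and Lemma 2,

$$L\ \le\ J(x_i^\nu)\ \le\ (1-\epsilon)J(y^\nu)+\epsilon J(y^\nu+w/2)\ \longrightarrow\ (1-\epsilon)L+\epsilon J(x+w/2)\ <\ L .$$

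This is a contradiction. □

**Remark.** *Step 2 entered only through (1) and $x_i^\nu-x_{i-1}^\nu\in\operatorname{span}v_i$. Under the hypotheses of Theorem 1, the proof therefore covers, as [2] does, every line search that achieves a fixed positive fraction of the best possible decrease. It also applies unchanged if each $\operatorname{span}v_i$ is replaced by a fixed subspace containing $v_i$.*

## 4 Counterexamples

Example 3 of [1] concerns the discontinuity of the line minimizer on a curved domain. As our proof does not use that operator's continuity, one may ask whether (A4) is needed at all. Both parts of it are, even for the exact method with coordinate directions.

### 4.1 A Curved Domain

**Example 1.** For $x=(a,b,c)\in\mathbb R^3$ let

$$q(x)=(a-b)^2+(b+1)^2+c^2,\qquad K=\{x\mid a^2\le bc,\ 0\le2b\le c\},$$

and put $J=q$ on $K$ and $J=\infty$ elsewhere. The set $K$ is closed and convex, because for $b,c\ge0$ its first inequality reads $\|(2a,b-c)\|\le b+c$. Thus (A1)–(A3) hold, $J$ is continuous on its domain, and $x^*=0$.

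The coordinate directions satisfy (A5). Indeed, let $x\in K\setminus\{0\}$.

- If $a\ne b$, replace $a$ by $b$.
- If $a=b>0$, then $a^2<bc$, and $b$ can be lowered slightly.
- If $a=b=0$, replace $c$ by $0$.

Each of these moves stays in $K$ and reduces $q$.

Now start an exact sweep at $(a,s,1)\in K$ with $0<s\le\frac12$. The first step leads to $(s,s,1)$. In the second step $b$ ranges over $[s^2,\frac12]$, where $\partial_bq=4b+2-2s>0$, so it leads to $(s,s^2,1)$. In the third step the constraint forces $c\ge1$, and nothing moves. The iterates starting at $(0,\frac12,1)$ therefore converge to $(0,0,1)\ne x^*$.

### 4.2 A Discontinuous Energy

**Example 2.** With $q$ and $K$ as above and $r(x)=\operatorname{dist}(x,K)$, define on $\mathbb R^3\times\mathbb R$

$$\hat J(x,t)=q(x)+(t+1)^2+\sup_{\lambda\ge0}\big(2\lambda r(x)-\lambda^2t\big).$$

The supremum is nonnegative, convex, and lower semi-continuous, so (A1)–(A3) hold. It equals $r(x)^2/t$ for $t>0$, vanishes on $K\times\{0\}$, and is infinite elsewhere. Hence the closure of $\operatorname{dom}\hat J$ is the half-space $t\ge0$, a polyhedron. Taking $\lambda=1$ and using $q(x)\ge1+2b\ge1-2r(x)$ gives $\hat J(x,t)\ge2+t$. The minimizer is therefore the origin.

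The coordinate directions again satisfy (A5). For $t=0$ this was shown in Example 1. For $t>0$ the functional is differentiable, since the squared distance to a closed convex set is. No such point is optimal, so by convexity some partial derivative is nonzero there.

Starting at $(0,\frac12,1,0)$, the exact method keeps $t=0$ and reproduces the iterates of Example 1. It converges to the non-optimal point $(0,0,1,0)$, although every hypothesis of Theorem 1 other than continuity on the domain is satisfied.
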